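# The Exact Price of a Wrong Prior in Matching Markets with Minimum Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Cheng and Dai (2024) showed that their algorithm MMTS, which combines Thompson sampling with two stages of deferred acceptance, has $\widetilde O(\sqrt T)$ Bayesian regret in markets with type-specific minimum quotas. Their analysis needs the platform's prior to be exactly right. We determine how far this requirement can be relaxed.

Suppose that the prior may misstate odds by a factor $\Gamma$, and that minimum quotas leave at least a fraction $\rho$ of each worker type unclaimed. The largest share of its benchmark reward that every firm can be guaranteed, up to sublinear regret, is exactly
$$\alpha^*(\Gamma,\rho)=\frac{\rho(\Gamma-1)}{\Gamma\ln\bigl(1+\rho(\Gamma-1)\bigr)}.$$
Any larger share forces linear regret on every policy. A reweighted version of MMTS attains $\alpha^*$ with $\widetilde O(\sqrt T)$ regret. More generally, one integral inequality characterizes the guarantees that can hold for several values of $\Gamma$ at once. In particular, a policy that keeps the full guarantee of MMTS under the correct prior cannot promise more than $1/\Gamma$ under a wrong one, even if its prior is a product of Beta distributions.

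## 1 Introduction

A platform that matches firms with workers often has to learn the firms' preferences from the matches it makes. Stability makes this difficult. A firm that is almost indifferent between two workers loses little by choosing the wrong one, but its choice may decide whether a rival gets a useful worker at all. Consequently, no policy gives every firm sublinear regret against the firm-optimal stable matching uniformly over instances (Liu et al., 2020).

Li, Cheng and Dai (2024) avoid this obstacle by averaging over a prior. In their markets, workers have types, and firms have a minimum quota for each type and a cap on total hires. Their Theorem 5.2 bounds the sum of the firms' Bayesian regrets under Multi-agent Multi-type Thompson Sampling (MMTS) by $\widetilde O(\sqrt T)$.

Their argument also applies to each firm separately, and this is the guarantee we study. The sum alone can be controlled without a prior, by a semi-bandit algorithm that maximizes total score (Kveton et al., 2015). Such an algorithm ignores the workers' rankings and may starve a firm.

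In practice the prior is not known exactly. Li et al.'s own simulations draw scores uniformly but start MMTS from $\mathrm{Beta}(0.1,0.1)$. With a single firm, regret is nonnegative, so a prior that is off by a factor $\Gamma$ multiplies Bayesian regret by at most $\Gamma$ (Russo and Van Roy, 2014). With several firms, regret has both signs and the bound rests on cancellation. We determine what can still be guaranteed when the prior is wrong.

Our first result is a lower bound for all policies. For every $\Gamma>1$, asking for more than the share $\alpha^*(\Gamma,\rho)<1$ forces linear regret. Two worker types, a common ranking of the firms, and a prior that is independent across firms suffice.

Secondly, we give an algorithm that meets the lower bound with no loss in the constant, for all market sizes, quotas, worker rankings and priors. Minimum quotas have a large effect on the answer. Without them the optimal share decays like $1/\ln\Gamma$. As they become tight it falls to $1/\Gamma$.

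Finally, we characterize the whole trade-off between performance under the platform's prior and under wrong ones. MMTS is an extreme point. It secures the shares $1$ and $1/\Gamma$, and the second cannot be raised without lowering the first.

Section 2 defines the problem and Section 3 explains the difficulties. Section 4 presents the algorithm and Section 5 the main theorems. Section 6 treats Beta priors, and Section 7 discusses related work. Full proofs are in the supplement.

## 2 Problem

**Notations.** The horizon $T$ is known, and $[N]=\{1,\dots,N\}$.

### 2.1 Environment

**(I) Participants.** There are $N$ firms and $K$ workers. The workers are partitioned into types $\mathcal K_1,\dots,\mathcal K_M$ of sizes $K_1,\dots,K_M$.

**(II) Quota.** Firm $i$ must hire at least $q_i^m\ge0$ workers of type $m$ and at most $Q_i$ workers in all. Each worker joins at most one firm. A matching that meets these constraints is *feasible*. Put $\widetilde Q_i=Q_i-\sum_mq_i^m\ge0$ and $Q=\sum_iQ_i$, and assume $Q\le K$. The market has *slack* $\rho\in(0,1]$ if
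$$\rho_m:=1-\frac{\sum_iq_i^m}{K_m}\ \ge\ \rho\qquad\text{for every }m.$$

**(III) Preferences.** Each worker has a known strict ranking of all firms. Firm $i$ has an unknown score $\mu_{ia}\in[0,1]$ for worker $a$. Ties in scores are broken by index.

### 2.2 Policy

**(IV) Matching Policy.** In round $t$ the platform chooses a feasible matching $u_t$, possibly at random. It observes an independent $\mathrm{Bernoulli}(\mu_{ia})$ reward for each matched pair. We do not require $u_t$ to be stable.

**(V) Benchmark.** The benchmark $\bar u(\mu)$ is the *double matching* of Li et al. Its first stage runs firm-proposing deferred acceptance (Gale and Shapley, 1962) within each type, with capacities $q_i^m$. Its second stage runs the same procedure on all remaining workers, with capacities $\widetilde Q_i$. Let $B_i(\mu)$ be firm $i$'s total score in $\bar u(\mu)$. Appendix A shows that our results also hold for pairwise stable benchmarks.

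**(VI) Priors.** The platform knows a *nominal* prior $P$, but $\mu$ is drawn from an unknown *true* prior $P'$.

**Definition 1** (Density ratio class; DeRobertis and Hartigan, 1981). For $\Gamma\ge1$, the class $\mathcal P_\Gamma(P)$ consists of the distributions $dP'\propto f\,dP$ with $1\le f\le\Gamma$.

If $P(E)=p$, then every $P'\in\mathcal P_\Gamma(P)$ satisfies
$$P'(E)\le\frac{\Gamma p}{1+(\Gamma-1)p},\tag{1}$$
with equality when $f=\Gamma$ on $E$ and $f=1$ elsewhere. We call that choice *tilting toward $E$*. The relation $P'\in\mathcal P_\Gamma(P)$ is preserved when both priors are updated on the same data or conditioned on the same event, because $f$ does not change.

**(VII) Regret.** The Bayesian regret of firm $i$ against the share $\alpha$ is
$$R_i^\alpha(T,P')=\mathbb E_{\mu\sim P'}\Bigl[\alpha TB_i(\mu)-\sum_{t=1}^T\sum_{a\in u_t(i)}\mu_{ia}\Bigr].$$
The Bayesian social welfare gap of Li et al. is $\sum_iR_i^1(T,P)$.

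**Definition 2** (Attainable target). A *target* is a finite nonempty set $\mathcal T$ of pairs $(\Gamma,\alpha)\in[1,\infty)\times(0,1]$. It is *attainable at slack $\rho$* if every market with slack $\rho$ has a function $e(T)=o(T)$ with the following property. For every $T$ and $P$, some policy satisfies
$$R_i^\alpha(T,P')\le e(T)\quad\text{for all firms } i,\text{ all }(\Gamma,\alpha)\in\mathcal T,\text{ and all }P'\in\mathcal P_\Gamma(P).$$

Our results depend on a target through its *weight function*
$$g(p)=\max_{(\Gamma,\alpha)\in\mathcal T}\frac{\alpha\Gamma}{1+(\Gamma-1)p},\qquad p\in[0,1].$$
This function is positive, continuous and nonincreasing. By (1), a firm whose benchmark is $1$ with nominal probability $p$, and $0$ otherwise, can be owed as much as $p\,g(p)$ per round.

## 3 Challenges and Solutions

**Challenge 1: How can a lower bound be proved when regret may be negative?** A policy can repay a firm's losses with later gains, so counting mistakes is not enough. We use scores so close that the data cannot identify the benchmark. The policy must then serve all firms at once, each as if the prior most favorable to it were true. We add up these claims and compare them with the supply of workers. The exact constant comes from a market in which each firm finds the workers it wants either all free or all taken.

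**Challenge 2: How can every firm be protected without knowing how the prior is wrong?** Unlikely matches must be played more often than the posterior suggests, and many firms may want extra time with the same worker. Stability limits this congestion. If a position rarely gets anyone as good as worker $a$, then $a$ is usually held by positions with higher priority. The matches that need the largest boost therefore lie at the bottom of her priority order, where they have little total probability. This lets us read the weights off the known priorities.

## 4 Algorithms

Give firm $i$ a set of $Q_i$ *slots*. For each $m$, it has $q_i^m$ *reserved* slots, for which only type $m$ is eligible. It also has $\widetilde Q_i$ *flexible* slots, for which all workers are eligible. Place the first-stage hires of $\bar u(\mu)$ in the reserved slots and the second-stage hires in the flexible slots, each group in the firm's order of preference. Let $B_s(\mu)$ be the score of the worker in slot $s$.

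For each worker $a$, define an order $\succ_a$ on the slots for which she is eligible. Reserved slots come before flexible slots. Within each kind, slots are ordered by her ranking of the firms and then by index. This order does not depend on $\mu$.

**Lemma 4.1.** *The benchmark fills every slot. If $a$ is eligible for a slot $s$ of firm $i$ and $\mu_{ia}>B_s(\mu)$, then $a$ occupies a slot $s'\succ_as$.*

The proof is in Appendix A.

### 4.1 Algorithm Description

Reweighted MMTS (R-MMTS) takes $P$ and a weight function with $\int_0^\rho g\le\rho$. Put $\ell=\ln(2NKT^2)$. Each round has five steps.

**Step 1: Confidence Stage.** Suppose the pair $(i,a)$ has been matched $n\ge1$ times, with average reward $\hat\mu_{ia}$. Let $[L_{ia},U_{ia}]$ be the part of $[0,1]$ within distance $\sqrt{\ell/(2n)}$ of $\hat\mu_{ia}$. Use $[0,1]$ if $n=0$. Let $C_t$ be the product of these intervals.

**Step 2: Posterior Stage.** Let $\nu$ be the nominal posterior conditioned on $\mu\in C_t$. If it is undefined, play any feasible matching in this round. Otherwise compute
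$$y_{sa}=\nu(a\text{ occupies }s\text{ in }\bar u),\qquad r_{sa}=1-\sum_{s'\succ_as}y_{s'a}.$$

**Step 3: Reweighting Stage.** For each slot $s$ of each firm $i$, start from $x_{sa}=g(1)y_{sa}$. Go through the eligible workers in decreasing order of $L_{ia}$, raising each $x_{sa}$ continuously to the cap $g(r_{sa})y_{sa}$. Stop early if $\sum_ax_{sa}$ reaches $1$.

**Step 4: Quota Completion Stage.** Raise eligible entries in the rows of reserved slots until each such row sums to $1$, keeping every column sum at most $1$.

**Step 5: Recommending Stage.** Draw a matching of slots to workers with marginals $x$, play it, and record the rewards.

Appendix C shows that Steps 4 and 5 are always possible.

### 4.2 What MMTS Already Guarantees

MMTS draws $\tilde\mu$ from the nominal posterior and plays $\bar u(\tilde\mu)$. Apart from the conditioning on $C_t$, it has the marginals of R-MMTS with $g\equiv1$. Define
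$$D_i=\sum_m\sqrt{q_i^mK_m}+\sqrt{\widetilde Q_iK}.$$

**Proposition 4.2.** *For every $\Gamma\ge1$, every $P'\in\mathcal P_\Gamma(P)$ and every firm $i$, MMTS satisfies*
$$R_i^{1/\Gamma}(T,P')\le4D_i\sqrt{T\ell}+(1+\Gamma)Q_i.$$

The proof is in Appendix D.

*Remark.* The case $\Gamma=1$ is the firm-by-firm form of Li et al.'s bound. Let $K_{\max}=\max_mK_m$. If all $q_i^m\ge1$, then $D_i\le\sqrt{2Q_iK}\le Q_i\sqrt{2K_{\max}}$, and summing over firms gives their rate $\widetilde O(Q\sqrt{K_{\max}T})$. Some such condition is needed. One flexible slot facing $K$ types of one worker each is a $K$-armed bandit, whose worst-prior regret is $\Omega(\sqrt{KT})$ for $T\ge K\ge2$ (Auer et al., 2002).

## 5 Limits of Robustness: Lower Bound and Regret

### 5.1 Lower Bound

**Theorem 5.1.** *Suppose $\int_0^\rho g(p)\,dp>\rho$. There are a market with slack $\rho$ and a constant $c>0$ with the following property. For every $T$ there is a nominal prior $P$ such that every policy has*
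$$R_i^\alpha(T,P')\ge cT$$
*for some firm $i$, some $(\Gamma,\alpha)\in\mathcal T$ and some $P'\in\mathcal P_\Gamma(P)$.*

*The market has two types, its workers share one ranking, and $K/Q$ may be arbitrarily large. Under $P$, the firms' score vectors are independent and contain no ties.*

*Proof sketch.* The valuable workers are the leaves of a forest of $k$-ary trees. A minimum quota removes a random fraction $1-\rho$ of the trees. Each internal node is a firm that wants the leaves below it and slightly prefers those below a random child. At depth $d$, a firm finds its leaves free with probability $p_d=\rho(1-1/k)^d$. The firms at that depth can together be owed a fraction $(p_d-p_{d+1})g(p_d)$ of all leaves. These claims form a Riemann sum for $\int_0^\rho g$, while the supply is $\rho$. Appendix B gives the full proof.

### 5.2 Bayesian Regret Upper Bound

**Theorem 5.2.** *Suppose $\int_0^\rho g(p)\,dp\le\rho$, and let $\kappa=g(0)/g(1)$. In every market with slack $\rho$ and for every $P$, R-MMTS satisfies*
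$$R_i^\alpha(T,P')\le4\kappa D_i\sqrt{T\ell}+Q_i$$
*for all firms $i$, all $(\Gamma,\alpha)\in\mathcal T$ and all $P'\in\mathcal P_\Gamma(P)$.*

The proof is in Appendices C and D. The factor $\kappa$ is at most the largest $\Gamma$ in the target.

### 5.3 The Exact Frontier

**Corollary 5.3.** *A target is attainable at slack $\rho$ if and only if $\int_0^\rho g\le\rho$. In particular:*

1. *For $\Gamma>1$, the target $\{(\Gamma,\alpha)\}$ is attainable if and only if $\alpha\le\alpha^*(\Gamma,\rho)$.*
2. *A target containing $(1,1)$ is attainable if and only if each of its pairs has $\alpha\le1/\Gamma$. In that case MMTS attains it.*

*Proof.* The characterization combines the two theorems. For a single pair,
$$\int_0^\rho g=\frac{\alpha\Gamma}{\Gamma-1}\ln\bigl(1+\rho(\Gamma-1)\bigr),$$
which gives the first claim. If $(1,1)\in\mathcal T$, then $g\ge1$. Since $g$ is continuous and nonincreasing, the integral is then at most $\rho$ exactly when $g(0)=\max_{\mathcal T}\alpha\Gamma\le1$. Proposition 4.2 gives the statement about MMTS. ∎

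The table lists values of $\alpha^*$.

| $\Gamma$ | $\rho=1$ | $\rho=0.5$ | $\rho=0.1$ | $\rho\to0$ (share of MMTS) |
|---|---|---|---|---|
| 2 | 0.721 | 0.617 | 0.525 | 0.500 |
| 10 | 0.391 | 0.264 | 0.140 | 0.100 |
| 100 | 0.215 | 0.126 | 0.041 | 0.010 |

*Remark.* The frontier is a worst case over markets and priors, and a particular market may allow more. As usual for minimax bounds, the hard prior depends on $T$. Its relevant score gaps are of order $T^{-1/2}$.

## 6 Two Examples

In Theorem 5.1, a firm's scores for different workers are correlated. MMTS is implemented with independent Beta priors, and the $1/\Gamma$ barriers already appear there.

**Example 1.** There are $n$ workers of type 1, numbered $1,\dots,n$, and $2n$ workers of type 2. All workers rank the firms in the order $0,1,\dots,n$. Firm 0 wants every type-1 worker and has $q_0^1=Q_0=n-1$. Each firm $j\in[n]$ has one flexible slot and wants only worker $j$. The slack is $1/n$.

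**Example 2.** This is the same market with all of firm 0's slots flexible. The slack is $1$.

**Theorem 6.1.** *Fix $\Gamma>1$ and $\alpha\in(1/\Gamma,1]$. For every sufficiently large $n$ there is $c>0$ such that the following holds for every $T$. There are a product $P$ of Beta distributions and product priors $P_1,\dots,P_n\in\mathcal P_\Gamma(P)$, where $P_j$ changes only the law of $\mu_{0j}$, such that:*

1. *In Example 1, every policy has $\max_jR_j^\alpha(T,P_j)\ge cT$.*
2. *In Example 2, every policy has $R_0^1(T,P)\ge cT$ or $\max_jR_j^\alpha(T,P_j)\ge cT$.*
3. *In Example 1 with firms $2,\dots,n$ removed, MMTS run with $P$ has $R_0^1(T,P_1)+R_1^1(T,P_1)\ge cT$.*

The proof is in Appendix E. By the third claim, an arbitrarily small error in the prior of a single score can make even the total welfare gap of MMTS linear.

## 7 Related Works

**Matching Markets with Unknown Preferences.** Liu et al. (2020, Example 2) observed that one agent's near-indifference can force linear regret on others. Our lower bounds use this effect. Kong and Li (2023) obtain logarithmic player-optimal regret, and Kong et al. (2022) analyze Thompson sampling against the pessimal stable matching. Both bounds depend on the minimum score gap. The Bayesian guarantee of Li et al. (2024) is gap-free and corresponds to the target $\{(1,1)\}$.

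**Stable Shares.** The closest work is Lin et al. (2024). For one-to-one markets with ties and no prior, they show that the share of its best stable utility that every agent can be guaranteed is $\Theta(1/\log N)$. They learn such a share by exploring and then committing. Lin et al. (2026) study contextual markets. Measuring regret against a share follows the 2024 paper. Our forest is modeled on its recursive lower-bound instance, and Example 2 with $n=2$ is essentially its Example 1.

Our guarantees differ in that they use an imperfect prior, do not deteriorate with $N$, are exact, and allow minimum quotas. Quotas rule out a logarithmic prior-free share. In Example 1, each of $n$ firms gets its wanted worker under some tie-breaking, but only one can be served per round.

**Misspecified Priors.** Russo and Van Roy (2014) give the change-of-measure bound quoted in the introduction, and the confidence-width analysis of posterior sampling that we use. Simchowitz et al. (2021) bound the change in the reward of Thompson sampling by $2T^2$ times the total variation distance between the priors. These results concern a single objective, so competing claims do not arise.

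**Fractional Stable Matchings.** Inequality (5) below is a version of the linear stability constraint (see Roth et al., 1993) for uncertain scores. Arranging a worker's fractional partners along an interval follows Teo and Sethuraman (1998).

## 8 Conclusion and Future Work

We characterized the firm-by-firm Bayesian guarantees that survive a bounded error in the prior. The guarantee of MMTS cannot be made more robust for free. Giving up part of it under the nominal prior buys robustness at a rate set by the slack in the minimum quotas.

Two questions remain open. For priors that are independent across all pairs, Theorem 6.1 gives the two $1/\Gamma$ barriers, but we do not know the full frontier. Also, R-MMTS may recommend unstable matchings, and we make no claim about its incentives. It would be useful to know how much of the frontier remains under such requirements.

# Supplement

Appendix A proves the slot property. Appendix B proves the main lower bound. Appendix C analyzes one round of R-MMTS, and Appendix D sums over rounds. Appendix E treats Beta priors.

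## A The Slot Property

*Proof of Lemma 4.1.* A firm that ends a run of deferred acceptance with a vacancy has proposed to every worker in that run, so all of them are hired. This is impossible, because each run has at least as many workers as positions. Hence all slots are filled.

Suppose $\mu_{ia}>B_s(\mu)$. If $s$ is flexible and $a$ was hired in the first stage, she occupies a reserved slot, which precedes $s$. Otherwise $a$ took part in the run that filled $s$, and firm $i$ proposed to her before proposing to the occupant of $s$. She ends that run either with a firm she prefers to $i$ or in an earlier slot of $i$. ∎

*Other benchmarks.* The double matching can have a blocking pair, since a first-stage hire may prefer a firm that would take her in a flexible slot. One may instead use any measurable rule that selects a pairwise stable matching filling all positions. Stability here means that no firm can raise its score, while meeting its quotas, by replacing one of its workers with an outside worker who is unmatched or prefers it to her firm.

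For such a rule, put firm $i$'s best $q_i^m$ hires of type $m$ in its reserved slots and the rest in its flexible slots, each in decreasing order of score. Let $\succ_a$ order slots by firm, then reserved before flexible, then by index. Lemma 4.1 holds by the placement if $a$ works for $i$. Otherwise it holds by stability, because replacing the occupant of $s$ by $a$ respects $i$'s quotas.

Our upper bounds use only this lemma. In our lower-bound markets the two benchmarks coincide.

## B Proof of the Lower Bound

### B.1 Nearly Tied Scores

All our lower-bound markets have the following form.

- There are two types, with at least $Q$ workers of type 2.
- All workers share one ranking of the firms.
- Only the first firm may have a minimum quota. If it does, that quota is for type 1 and equals its total quota.
- Each firm has a set of *wanted* type-1 workers.

The double matching is then a serial dictatorship: the firms, in order, take their best remaining eligible workers.

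For $\varepsilon\in(0,1/8)$, define reference scores and a tolerance by
$$\mu^\circ_{ia}=\begin{cases}1/2&\text{if $i$ wants $a$},\\2\varepsilon&\text{if $a$ has type 2},\\\varepsilon&\text{otherwise},\end{cases}\qquad\qquad\eta=\frac{\varepsilon^{3/2}}{\sqrt{QT}}<\varepsilon .$$
Fix a policy. Let $TV_i$ be the expected number of wanted hires of firm $i$ over $T$ rounds when the scores are $\mu^\circ$.

**Lemma B.1.** *Suppose $\mathbb E_{P'}\|\mu-\mu^\circ\|_\infty\le\eta$. Then the laws of the history under $P'$ and under $\mu^\circ$ are within total variation distance $\varepsilon$. Moreover, firm $i$'s expected total reward under $P'$ is at most $T(V_i/2+4\varepsilon Q_i)$.*

*Proof.* Fix $\mu$ and let $\delta=\|\mu-\mu^\circ\|_\infty$. Each observation has Kullback–Leibler divergence at most $\delta^2/(\mu^\circ_{ia}(1-\mu^\circ_{ia}))\le2\delta^2/\varepsilon$ from its law under $\mu^\circ$. There are at most $QT$ observations. The chain rule and Pinsker's inequality bound the total variation distance by $\delta\sqrt{QT/\varepsilon}$. Averaging over $P'$ gives the first claim.

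The number of wanted hires lies in $[0,Q_iT]$, so its mean under $P'$ is at most $T(V_i+\varepsilon Q_i)$. Each hire has score at most $\frac12\mathbf 1\{\text{wanted}\}+2\varepsilon+\delta$. Since $\mathbb E_{P'}\delta\le\varepsilon$, the second claim follows. ∎

### B.2 Proof of Theorem 5.1

**Parameters.** By continuity, there are integers $1\le h\le b$ such that $\rho'=h/b\ge\rho$ and $\int_0^{\rho'}g>\rho'$. For $k\ge2$, put
$$H=k^2,\qquad p_d=\rho'(1-1/k)^d,\qquad\Sigma=\sum_{d=0}^{H-1}(p_d-p_{d+1})g(p_d).$$
This is a Riemann sum on $[p_H,\rho']$ with mesh at most $1/k$, and $p_H\le e^{-k}$. So $\Sigma\to\int_0^{\rho'}g$ as $k\to\infty$. Fix $k$ with $\Sigma>\rho'$.

**Market.** Take $b$ complete $k$-ary trees of height $H$. Their $K_1=bk^H$ leaves are the type-1 workers.

Firm 0 wants all leaves and has $q_0^1=Q_0=(b-h)k^H$. It is omitted if $h=b$. Each internal node $z$ at depth $d\in\{0,\dots,H-1\}$ is a firm with $Q_z=k^{H-d-1}$ flexible slots, and it wants the leaves below $z$.

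Workers rank firm 0 first and the node firms by increasing depth, in a fixed order within each depth. Add any number $K_2\ge Q$ of type-2 workers. This market has slack $\rho'$, and hence slack $\rho$.

**Prior.** Firm 0 picks $b-h$ trees uniformly at random. Each node firm picks one of its children uniformly at random. All picks are independent. Number the workers by $\iota(a)\in\{0,\dots,K-1\}$ and set
$$\mu_{ia}=\mu^\circ_{ia}+\frac\eta2\Bigl(\mathbf 1\{a\text{ is a leaf of a subtree picked by }i\}+\frac{\iota(a)}K\Bigr).$$
This defines $P$. The firms' score vectors are independent and have no ties, and $\|\mu-\mu^\circ\|_\infty\le\eta$ always holds. Each firm ranks its picked leaves first, then its other wanted leaves, then type-2 workers, then the rest.

**Benchmark.** Call a root *alive* if firm 0 did not pick its tree. Call any other node alive if its parent is alive and did not pick it. A node at depth $d$ is alive with probability $p_d$.

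We claim that when the firms at depth $d$ begin to choose, the free leaves are exactly those below the alive nodes at depth $d$. This holds for $d=0$, because firm 0 takes exactly its picked trees. Suppose it holds at depth $d$. An alive firm takes exactly the $Q_z$ leaves of its picked child. Any other firm at that depth finds no wanted worker and takes type-2 workers. So the claim holds at depth $d+1$.

In particular, $B_z(\mu)\ge Q_z/2$ whenever $z$ is alive.

**Counting.** For a firm $z$ at depth $d$, choose $(\Gamma_z,\alpha_z)\in\mathcal T$ attaining the maximum in $g(p_d)$. Let $P_z\in\mathcal P_{\Gamma_z}(P)$ be the tilt toward the event that $z$ is alive. By the equality case of (1),
$$\alpha_z\,\mathbb E_{P_z}B_z\ge\tfrac12Q_z\,p_d\,g(p_d).$$
The quotas at each depth sum to $K_1/k$, and $p_d/k=p_d-p_{d+1}$. Therefore
$$\sum_z\alpha_z\,\mathbb E_{P_z}B_z\ge\tfrac12K_1\Sigma .$$

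Every feasible matching gives $(1-\rho')K_1$ leaves to firm 0, so $\sum_zV_z\le\rho'K_1$. Lemma B.1 applies to each $P_z$, with the same numbers $V_z$. It gives
$$\sum_zR_z^{\alpha_z}(T,P_z)\ge T\Bigl(\tfrac12K_1(\Sigma-\rho')-4\varepsilon Q\Bigr).$$
Fix $\varepsilon<1/8$, independent of $T$, with $16\varepsilon Q\le K_1(\Sigma-\rho')$. Then some term on the left is at least $cT$, where $c=K_1(\Sigma-\rho')/(4N)$. ∎

## C One Round of Reweighting

**Lemma C.1.** *Suppose the market has slack $\rho$ and $\int_0^\rho g\le\rho$. Let $\nu$ be any distribution supported on a box $[L,U]\subseteq[0,1]^{N\times K}$, and put $G_s(v)=\nu(B_s\ge v)$. Then Steps 3–5 produce a random feasible matching $u$ such that, for every firm $i$,*
$$\sum_{s\text{ of }i}\int_0^1G_s(v)\,g(G_s(v))\,dv\ \le\ \mathbb E\sum_{a\in u(i)}\bigl[L_{ia}+\kappa(U_{ia}-L_{ia})\bigr].\tag{2}$$

*Proof.* Let $F(p)=\int_0^pg$. This function is increasing and concave with $F(0)=0$, so $F(p)/p$ is nonincreasing. Hence
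$$F(p)\le p\quad\text{for }p\in[\rho,1].\tag{3}$$
In particular $\gamma:=g(1)\le F(1)\le1$. Each row of $y$ sums to $1$ by Lemma 4.1. Step 3 therefore starts from row sums $\gamma\le1$ and from entries no larger than their caps. Let $x$ be its output.

**Feasibility.** Fix a worker $a$. The intervals $(r_{sa}-y_{sa},r_{sa}]$, taken over her slots $s$, are disjoint subsets of $[0,1]$. Since $g$ is nonincreasing, the cap $g(r_{sa})y_{sa}$ is at most the integral of $g$ over the corresponding interval. Also, the integral of $g$ over any set of measure $p$ is at most $F(p)$. So every set $S$ of slots satisfies
$$\sum_{s\in S}x_{sa}\le F\Bigl(\sum_{s\in S}y_{sa}\Bigr).\tag{4}$$
Taking all slots shows that every column sum is at most $F(1)\le1$.

Let $f_a=\sum_{s\text{ flexible}}y_{sa}$. The benchmark fills all reserved slots, so $\sum_{a\in\mathcal K_m}f_a\le\rho_mK_m$. By (4), Jensen's inequality and (3),
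$$\sum_{a\in\mathcal K_m}\ \sum_{s\text{ flexible}}x_{sa}\le K_mF(\rho_m)\le\rho_mK_m=K_m-\sum_iq_i^m .$$
Thus the unused capacity in the columns of type $m$ is at least the total deficit of the reserved rows of type $m$. Each such row may use each such column, so Step 4 can be completed.

The resulting matrix has all row and column sums at most $1$. By integrality of the bipartite matching polytope (Birkhoff–von Neumann), it is a convex combination of matchings of slots to eligible workers. Each of these fills every reserved slot, because those rows sum to $1$. They are therefore feasible.

**Value.** Fix a slot $s$ of firm $i$ and a level $v\in(0,1]$. Let $A$ be the set of eligible workers with $L_{ia}\ge v$. Write $G=G_s(v)$ and $Y=\sum_{a\in A}y_{sa}$. Since $\nu$ is supported on the box, $Y\le G$.

Let $a\in A$. On the event $B_s<v$ we have $\mu_{ia}>B_s$, so Lemma 4.1 places $a$ in a slot preceding $s$. That event has probability $1-G$. Hence
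$$r_{sa}\le G\qquad\text{for all }a\in A.\tag{5}$$
The caps of the workers in $A$ therefore sum to at least $Yg(G)$.

Step 3 treats $A$ before all other workers and has mass $1-\gamma$ to distribute. Thus
$$\sum_{a\in A}x_{sa}\ge\min\{Yg(G),\ \gamma Y+1-\gamma\}.$$
Monotonicity of $g$ gives $1\ge F(1)\ge Yg(Y)+(1-Y)\gamma$. So the second term in the minimum is at least $Yg(Y)\ge Yg(G)$, and
$$\sum_{a\in A}x_{sa}\ge Yg(G)\ge Gg(G)-g(0)(G-Y).$$

Integrate over $v$. The left side becomes $\sum_ax_{sa}L_{ia}$. For the last term,
$$\int_0^1(G-Y)\,dv=\mathbb E_\nu B_s-\sum_ay_{sa}L_{ia}\le\sum_ay_{sa}(U_{ia}-L_{ia}).$$
Since $x_{sa}\ge\gamma y_{sa}$, we have $g(0)y_{sa}\le\kappa x_{sa}$. It follows that
$$\int_0^1G_s\,g(G_s)\,dv\le\sum_ax_{sa}\bigl[L_{ia}+\kappa(U_{ia}-L_{ia})\bigr].$$
Step 4 can only increase the right side. Summing over the slots of $i$ proves (2). ∎

## D Regret Upper Bounds

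### D.1 Confidence Widths

Let $W_i(t)=\sum_{a\in u_t(i)}(U_{ia}-L_{ia})$, using the intervals of round $t$.

**Lemma D.1.** *For every policy, every $\mu$ and every $t\le T$, we have $\Pr(\mu\notin C_t)\le1/T$. Moreover, $\sum_tW_i(t)\le4D_i\sqrt{T\ell}$ always holds.*

*Proof.* By Hoeffding's inequality, the mean of a pair's first $n$ rewards deviates from its score by more than $\sqrt{\ell/(2n)}$ with probability at most $2e^{-\ell}$. A union bound over the $NK$ pairs and $n\le T$ gives the first claim.

After $n\ge0$ observations, an interval has width at most $2\sqrt{\ell/(n+1)}$. So a pair matched $n_{ia}$ times in all contributes at most $4\sqrt{\ell n_{ia}}$ to the sum. Place each played matching in slots, and write $n_{ia}=n'_{ia}+n''_{ia}$ for the reserved and flexible matches. Then $\sum_{a\in\mathcal K_m}n'_{ia}\le q_i^mT$ and $\sum_an''_{ia}\le\widetilde Q_iT$. Using $\sqrt{n_{ia}}\le\sqrt{n'_{ia}}+\sqrt{n''_{ia}}$ and Cauchy–Schwarz gives $\sum_a\sqrt{n_{ia}}\le D_i\sqrt T$. ∎

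### D.2 Proof of Theorem 5.2

Fix $(\Gamma,\alpha)\in\mathcal T$ and $P'\in\mathcal P_\Gamma(P)$. Condition on the history $\mathcal H_t$ before round $t$ and on the event $\mu\in C_t$, assuming they have positive joint probability. Since $P$ and $P'$ are equivalent, the distribution $\nu$ of Step 2 is defined. The conditional law $\nu'$ of $\mu$ belongs to $\mathcal P_\Gamma(\nu)$. By (1),
$$\alpha\,\mathbb E_{\nu'}B_i=\sum_{s\text{ of }i}\int_0^1\alpha\,\nu'(B_s\ge v)\,dv\le\sum_{s\text{ of }i}\int_0^1G_s\,g(G_s)\,dv.$$

Given $\mathcal H_t$, the matching $u_t$ is independent of $\mu$. Also, $\mu_{ia}\ge L_{ia}$ on $C_t$. Lemma C.1 therefore bounds the conditional regret of round $t$ by $\kappa\,\mathbb E[W_i(t)\mid\mathcal H_t]$.

When $\mu\notin C_t$, the regret of the round is at most $Q_i$. Summing over $t$ and applying Lemma D.1 completes the proof. ∎

### D.3 Proof of Proposition 4.2

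Given $\mathcal H_t$, the true posterior has density at most $\Gamma$ with respect to the nominal posterior, from which the sample $\tilde\mu(t)$ is drawn. Since $B_i\ge0$, we get $\Gamma^{-1}\mathbb E[B_i(\mu)\mid\mathcal H_t]\le\mathbb E[B_i(\tilde\mu(t))\mid\mathcal H_t]$. Hence
$$R_i^{1/\Gamma}(T,P')\le\mathbb E\sum_t\sum_{a\in u_t(i)}\bigl(\tilde\mu_{ia}(t)-\mu_{ia}\bigr).$$
The inner sum is at most $W_i(t)$ if both $\mu$ and $\tilde\mu(t)$ lie in $C_t$, and at most $Q_i$ otherwise.

Under $P$, the sample and $\mu$ have the same law given $\mathcal H_t$, so $\Pr(\tilde\mu(t)\notin C_t)\le1/T$. Under $P'$ this probability is at most $\Gamma/T$. Lemma D.1 now gives the bound. ∎

## E Proof of Theorem 6.1

Both examples have the form of Appendix B.1, with $Q=2n-1$. Put $\tau=n^{-1/2}$ and
$$\Gamma_n=\Gamma\,\frac{1-(1-\tau)^n}{1+(\Gamma-1)\tau}.$$
Since $\Gamma_n\to\Gamma$, we may assume $\alpha\Gamma_n>1$. Fix $\varepsilon<1/8$ with $6\varepsilon Q<(\alpha\Gamma_n-1)/(2n)$.

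**Priors.** Under $P$, let the scores be independent with
$$\mu_{ia}\sim\mathrm{Beta}\bigl(\lambda\mu^\circ_{ia},\ \lambda(1-\mu^\circ_{ia})\bigr).$$
Choose $\lambda$ so large that $\mathbb E_P\|\mu-\mu^\circ\|_\infty\le\varepsilon\eta/(2\Gamma)$. Let $P_j$ be the tilt toward the event that $\mu_{0j}$ is below its $\tau$-quantile. This changes only one factor of the product.

Each $P_j$ has density at most $\Gamma$ with respect to $P$, so Lemma B.1 applies to $P$ and to every $P_j$. By Markov's inequality, under each of these priors the event $\mathcal E=\{\|\mu-\mu^\circ\|_\infty<\varepsilon/2\}$ has probability at least $1-\varepsilon$.

**Benchmarks.** Let $J$ be firm 0's least preferred type-1 worker. Under $P$, its $n$ type-1 scores are independent and identically distributed. So the probability that $J=j$ and $\mu_{0j}$ is below its $\tau$-quantile is $(1-(1-\tau)^n)/n$. It follows that $P_j(J=j)\ge\Gamma_n/n$.

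On $\mathcal E$, each firm ranks wanted workers first, type-2 workers next, and the rest last. Firm 0 then takes every type-1 worker except $J$, and firm $J$ takes worker $J$. Therefore
$$\mathbb E B_0\ge(n-1)\bigl(\tfrac12-\varepsilon\bigr)\ \text{ under each prior},\qquad\mathbb E_{P_j}B_j\ge\frac{\Gamma_n}{2n}-\varepsilon.\tag{6}$$

**Claim 1.** In Example 1, feasibility gives $\sum_{j\ge1}V_j\le1$. By (6) and Lemma B.1,
$$\sum_{j=1}^nR_j^\alpha(T,P_j)\ge T\Bigl(\frac{\alpha\Gamma_n-1}2-5\varepsilon Q\Bigr).$$

**Claim 2.** In Example 2, we have $V_0+\sum_{j\ge1}V_j\le n$. The same two bounds give
$$R_0^1(T,P)+\sum_{j=1}^nR_j^\alpha(T,P_j)\ge T\Bigl(\frac{\alpha\Gamma_n-1}2-5\varepsilon Q\Bigr).$$

**Claim 3.** Remove firms $2,\dots,n$ from Example 1. Lemma B.1 and (6) still apply to firms 0 and 1. Under $P$, each matching played by MMTS has the same law as $\bar u(\mu)$. That matching gives worker 1 to firm 1 only if $J=1$, which has probability $1/n$.

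The total variation bound in Lemma B.1 thus yields $V_1\le1/n+\varepsilon$. Also $V_0\le n-1$. Hence
$$R_0^1(T,P_1)+R_1^1(T,P_1)\ge T\Bigl(\frac{\Gamma_n-1}{2n}-6\varepsilon Q\Bigr).$$

By the choice of $\varepsilon$, all three right sides are positive multiples of $T$, with coefficients independent of $T$. Dividing the smallest coefficient by $n+1$ gives $c$. ∎
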